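# Player-wise smoothing of monotone Nash games: rigidity, universal dynamics, and the limits of iterative smoothing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Monotone Nash games are often prepared for stochastic approximation (SA) by letting each player regularize its objective, or smooth it in its own variable. We ask whether a player can smooth, by any method, without losing the benefits of monotonicity. First, we determine all player-wise modifications, linear or not, that preserve monotonicity: in every game they amount to a common rescaling plus a separable regularization. Second, we prove a dichotomy for order-preserving rules with scalar strategies. Either the rule uses only the current gradient, and its flow converges in every strongly monotone Lipschitz game, or every flow without rest points on a compact manifold occurs as an attractor in some such game. Random local smoothing and Moreau smoothing are both of the second kind. Finally, we let the smoothing radius vanish. Convergence then returns in strongly monotone games, but it can be arbitrarily slow. In merely monotone games, every Tikhonov schedule fails on some two-player game when the steplength is small relative to the radius.

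## 1 Introduction

Consider an $N$-player Nash game in which player $i$ minimizes a convex function $f_i(\cdot\,;x_{-i})$ of its strategy $x_i\in\mathbb R^{n_i}$, and let $F\triangleq(\nabla_{x_i}f_i)_{i=1}^N$. The game is strongly monotone with modulus $\mu>0$ if $(F(x)-F(y))^T(x-y)\ge\mu\|x-y\|^2$ for all $x,y$, and monotone if this holds with $\mu=0$. Since Rosen (1965), such conditions have been the standard route to the convergence of gradient play.

Yousefian, Nedić, and Shanbhag (2011) modify a problem in two ways before applying SA. Regularization replaces $F_i$ by $F_i+\eta x_i$. Random local smoothing replaces $f_i$ by $\mathsf E[f_i(x_i+\varepsilon z_i;x_{-i})]$. Both operations are *player-wise*: they use only the function of its own strategy that a player currently faces. The first clearly preserves monotonicity. The second is proposed for strongly monotone games, and its convergence as $\varepsilon$ decreases is left open. This suggests a question. **Can a player smooth its own objective, in this or any other way, and retain what monotonicity provides?**

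Earlier work treats particular rules. Perturbing the whole vector $x$ preserves monotonicity and yields a convergent scheme (Yousefian, Nedić, and Shanbhag 2017), but it is not player-wise. A related smoothing preserves strong monotonicity when the game is already smooth and the radius is small (Drusvyatskiy, Fazel, and Ratliff 2021). Player-wise random smoothing preserves the potential structure of certain games (Xiao 2026), and player-wise Moreau smoothing preserves equilibria (Xiao and Shanbhag 2026).

On the negative side, discrete best responses can oscillate under strong monotonicity (Parise and Ozdaglar 2019). Attracting cycles of continuous best-response dynamics in monotone games appear in a recent preprint (arXiv:2612.39751), so we do not claim the cycling of that rule as new. Hart and Mas-Colell (2003) give an obstruction for all uncoupled dynamics, but not within strongly monotone games. Universality theorems for other classes of dynamics are due to Smale (1976), Tao (2017), and Andrade, Frongillo, and Piliouras (2021). From Smale we borrow the idea of placing a prescribed flow on an attracting invariant subspace.

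To our knowledge, the player-wise rules themselves have not been classified. We make three contributions:

(i) For any $N\ge2$ and any dimensions, we show that regularization is the only player-wise modification that preserves monotonicity.

(ii) For scalar strategies, we show that any dependence of an order-preserving rule on more than the current gradient produces arbitrary attractors without rest points, in strongly monotone games.

(iii) We show that iterative smoothing admits no rate of convergence and no universal Tikhonov schedule.

These results are proved in Sections 2, 3, and 4, respectively. Throughout, $e_j$ denotes a coordinate vector and $C$ a constant that may change from line to line.

## 2 Player-wise modifications that preserve monotonicity

In Section 2.1, we define player-wise modifications and construct two families of test games. Section 2.2 uses them to obtain the characterization.

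### 2.1 Modifications and test games

Call a game *regular* if its strategy sets are the spaces $\mathbb R^{n_i}$ and $F$ is strongly monotone and Lipschitz. Let $\mathcal Q_i$ be the set of strongly monotone Lipschitz gradient maps on $\mathbb R^{n_i}$. In a regular game, the *slice* $F_i(\cdot\,;x_{-i})$ belongs to $\mathcal Q_i$.

A *player-wise modification* assigns to each $i$ and each $q\in\mathcal Q_i$ a continuous map $\mathcal S_i[q]:\mathbb R^{n_i}\to\mathbb R^{n_i}$. The modified mapping is
$$\hat F_i(x)\triangleq\mathcal S_i[F_i(\cdot\,;x_{-i})](x_i).$$
The operators $\mathcal S_i$ may differ across players, and they need not be linear or continuous in $q$.

**Assumption 1** We have $N\ge2$, and $\hat F$ is monotone for every regular game.

Only two players are active in the test games below. All others have $F_k(x)=x_k$ and remain at the origin.

**Lemma 1** Let Assumption 1 hold. Then there is a scalar $c$ such that $\mathcal S_i[q+b]=\mathcal S_i[q]+cb$ for all $i$, $q\in\mathcal Q_i$, and $b\in\mathbb R^{n_i}$.

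*Proof.* For $i=1,2$, fix $q_i\in\mathcal Q_i$, a point $u_i$, and a vector $b_i\ne0$. Put $D_i=\mathcal S_i[q_i+b_i](u_i)-\mathcal S_i[q_i](u_i)$. Let $\xi_1,\xi_2\neq0$ satisfy $b_1^T\xi_1+b_2^T\xi_2=0$. The matrix
$$B=\frac{b_1\xi_2^T}{\|\xi_2\|^2}-\frac{\xi_1b_2^T}{\|\xi_1\|^2}-(b_1^T\xi_1)\frac{\xi_1\xi_2^T}{\|\xi_1\|^2\|\xi_2\|^2}$$
satisfies $B\xi_2=b_1$ and $B^T\xi_1=-b_2$. For $t>0$, the game
$$F_1=q_1(x_1)+t^{-1}B(x_2-u_2),\qquad F_2=q_2(x_2)-t^{-1}B^T(x_1-u_1)$$
is regular, because its coupling is skew-symmetric. Apply monotonicity of $\hat F$ at $u$ and $u+t\xi$, divide by $t$, and let $t\to0$. This gives $D_1^T\xi_1+D_2^T\xi_2\ge0$.

The admissible $\xi$ are dense in the hyperplane orthogonal to $(b_1,b_2)$, so $(D_1,D_2)=c(b_1,b_2)$ for some $c$. This scalar is determined by the data of either player alone, and hence depends on neither. The same argument applies to every pair of players. □

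The next game changes a slice by order $\tau$ while the rival moves only by order $\tau^2$.

**Lemma 2** Let $0<m\le1\le\Lambda$, $\tau>0$, and $u\in\mathbb R^{n_1}$. Suppose that $q$ and $q+\tau\psi$ belong to $\mathcal Q_1$ and have modulus $m$, and that
$$\|\psi(x)-\psi(x')\|\le\Lambda\min\{1,\|x-x'\|\}\qquad\text{for all }x,x'.\tag{1}$$
Let $\delta=2\Lambda^2\tau^2/m^2$, let $\theta(x_2)$ be the projection of $e_1^Tx_2/\delta$ onto $[0,1]$, and let $K(x_1)=\frac m2\min\{1,(\|x_1-u\|-\tau)_+\}$. Then
$$F_1=q(x_1)+\tau\theta(x_2)\big(\psi(x_1)-\psi(u)\big),\qquad F_2=x_2+\theta(x_2)K(x_1)e_1$$
defines a regular game.

*Proof.* The map $F$ is Lipschitz, and each $F_i$ is a gradient in $x_i$. It suffices to bound its Jacobian from below almost everywhere. Take a direction $v=(v_1,v_2)$ and put $s=|e_1^Tv_2|$. In the strip $0<e_1^Tx_2<\delta$,
$$v^T\nabla F\,v\ge m\|v_1\|^2+\|v_2\|^2-\frac m2\|v_1\|s+\frac K\delta s^2-\frac\tau\delta\|\psi(x_1)-\psi(u)\|\,\|v_1\|s.$$
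Outside the strip, the last two terms are absent.

By (1), $\|\psi(x_1)-\psi(u)\|^2\le\Lambda^2(2\tau^2+4K/m)$. Young's inequality therefore bounds the magnitude of the last term by
$$\frac m2\|v_1\|^2+\Big(\frac{\Lambda^2\tau^4}{m\delta^2}+\frac{2\Lambda^2\tau^2K}{m^2\delta^2}\Big)s^2\le\frac m2\|v_1\|^2+\Big(\frac14+\frac K\delta\Big)s^2.$$
Also $\frac m2\|v_1\|s\le\frac m4\|v_1\|^2+\frac14s^2$. Hence $v^T\nabla F\,v\ge\frac m4\|v_1\|^2+\frac12\|v_2\|^2$. □

### 2.2 A characterization of regularization

**Proposition 1** Let $N\ge2$. Assumption 1 holds if and only if there is $c\ge0$ such that
$$\mathcal S_i[q]=cq+h_i[q]\qquad\text{for all } i\text{ and }q\in\mathcal Q_i,$$
where each $h_i[q]$ is monotone and $h_i[\tilde q]=h_i[q]$ whenever $\tilde q-q$ is bounded. In that case, every regular game is modified into
$$\hat F(x)=cF(x)+\big(h_1(x_1),\ldots,h_N(x_N)\big).\tag{2}$$

*Proof.* In a regular game, any two slices of a player differ by a bounded map. The stated form therefore implies (2), and (2) is monotone.

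Conversely, let Assumption 1 hold, take $c$ from Lemma 1, and define $h_i[q]=\mathcal S_i[q]-cq$. By symmetry, consider $i=1$. Let $q,\tilde q\in\mathcal Q_1$ with $\psi=\tilde q-q$ bounded. Then (1) holds for some $\Lambda\geq1$, and all convex combinations of $q$ and $\tilde q$ have a common modulus $m\le1$.

Fix $u$, a vector $\xi$ with $\|\xi\|\le1$, and an integer $k\geq1$. Put $\tau=1/k$, $u^j=u+j\tau\xi$, and $q^j=q+j\tau\psi$. For $0\le j<k$, use the game of Lemma 2 built from $q^j$ and $u^j$, and compare the profiles $(u^j,0)$ and $(u^{j+1},\delta e_1)$. The first player's slices are $q^j$ and $q^{j+1}-\tau\psi(u^j)$. The second player's slice is the identity at both profiles, since $K(u^j)=K(u^{j+1})=0$. Monotonicity of $\hat F$ and Lemma 1 give
$$\tau\xi^T\Big(\mathcal S_1[q^{j+1}](u^{j+1})-\mathcal S_1[q^j](u^j)-c\tau\psi(u^j)\Big)\ge-\delta\,\big\|\mathcal S_2[\mathrm{id}](\delta e_1)-\mathcal S_2[\mathrm{id}](0)\big\|.$$
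The right side is $o(\tau^2)$ and does not depend on $j$. Summing over $j$, dividing by $\tau$, and letting $k\to\infty$, we obtain
$$\xi^T\Big(\mathcal S_1[\tilde q](u+\xi)-\mathcal S_1[q](u)-c\int_0^1\psi(u+t\xi)\,dt\Big)\ge0.$$
Letting $\xi\to0$ along every ray shows that $h_1[\tilde q](u)=h_1[q](u)$.

It remains to show that $c\ge0$ and that $h_1[q]$ is monotone. Decoupled games show that $c\tilde q+h_1[q]$ is monotone whenever $\tilde q\in\mathcal Q_1$ and $\tilde q-q$ is bounded. Taking $\tilde q(x)=q(x)+Rx/\sqrt{1+\|x\|^2}$ with $R\to\infty$ gives $c\ge0$.

Next write $q=\nabla g$, and let $\eta>0$ be smaller than the modulus of $q$. Let $\beta$ be a smooth convex function with $\beta(t)=0$ for $t\le-1$ and $\beta(t)=t$ for $t\ge1$. The gradient $\tilde q$ of
$$\tfrac\eta2\|x\|^2+\beta\big(g(x)-\tfrac\eta2\|x\|^2-R\big)$$
belongs to $\mathcal Q_1$ and equals $q$ outside a compact set. For large $R$, it equals $\eta x$ on any given ball. Thus $c\eta\,\mathrm{id}+h_1[q]$ is monotone, and we let $\eta\to0$. □

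**Remark on smoothing:** If $c>0$, every bounded irregularity added to a slice reappears in the output, multiplied by $c$. If $c=0$, the modified players ignore their rivals. Hence no player-wise smoothing preserves monotonicity, even when it is accompanied by a regularization adapted to the slice.

## 3 The dynamics of a smoothed game

A loss of monotonicity need not prevent convergence. We therefore turn to the flow
$$\dot x=-\hat F(x),\tag{3}$$
which is the mean dynamics of SA. Section 3.1 gives the assumptions and some tools, Section 3.2 constructs a reduced system, and Section 3.3 proves the dichotomy.

### 3.1 Rules and attractors

In this section $n_i=1$. Every strongly monotone Lipschitz map on $\mathbb R^N$ then comes from a regular game, as one sees by integrating $F_i$ in $x_i$. Let $\mathcal Q(m,M)$ be the set of real functions whose difference quotients lie in $[m,M]$, and let $\mathcal Q$ be the union of these sets over $0<m\le M$. All players use a common *rule* $\Phi:\mathcal Q\to\mathbb R$, applied to the slice centered at the current strategy:
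$$\hat F_i(x)=\Phi\big(r\mapsto F_i(x+re_i)\big).$$

**Assumption 2** For all $0<m\le M$, there is $\ell\in(0,1]$ such that the following hold:

(a) On $\mathcal Q(m,M)$, $q\le\tilde q$ implies $\Phi(q)\le\Phi(\tilde q)$, and $\ell c\le\Phi(q+c)-\Phi(q)\le c/\ell$ for constants $c\ge0$.

(b) On $\mathcal Q(m,M)$, $\Phi$ is continuous under pointwise convergence.

(c) If $q\in\mathcal Q$ and $\psi$ are smooth and $\psi'$ has compact support, then $(c,\sigma)\mapsto\Phi(q+c+\sigma\psi)$ is $C^1$ where it is defined.

By (a), $\Phi$ is Lipschitz in the supremum norm on $\mathcal Q(m,M)$, so $\hat F$ is Lipschitz. We call $\Phi$ *pointwise* if $\Phi(q)$ depends only on $q(0)$. The following rules are not pointwise:

- Random local smoothing: $\Phi(q)=\mathsf E[q(\varepsilon z)]$, where $0<\mathsf E|z|<\infty$.
- Moreau smoothing: $\Phi(q)$ is the solution $v$ of $v=q(-\varepsilon v)$.
- Best response: $\Phi(q)=-q^{-1}(0)$.

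All three satisfy Assumption 2. For the first, use linearity and dominated convergence. The other two are roots of strongly increasing Lipschitz functions, and (c) follows from the implicit function theorem.

A compact invariant set $\mathcal A$ of a locally Lipschitz vector field $G$ is called *attracting* if, on a neighborhood of $\mathcal A$, there are a smooth function $D\ge0$ with zero set $\mathcal A$ and a constant $\kappa>0$ such that
$$\kappa\|\nabla D\|^2\le D,\qquad\nabla D^TG\le-\kappa D.\tag{4}$$

In what follows, $\mathcal M$ is a compact smooth manifold without boundary, and $W$ is a smooth vector field on $\mathcal M$ with no zeros. We say that $G$ has an *attracting copy* of $W$ if there are a smooth embedding $h$ of $\mathcal M$ and a constant $\tau>0$ such that $G\circ h=\tau\,dh(W)$ and $h(\mathcal M)$ is attracting.

Part (a) of the next lemma is a standard use of Kirszbraun's theorem, in the manner of Minty (1962).

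**Lemma 3** (a) A strongly monotone Lipschitz map from a subset of $\mathbb R^N$ to $\mathbb R^N$ has a strongly monotone Lipschitz extension to $\mathbb R^N$.

(b) Let $\mathcal A$ lie in a subspace $E$, and write $x=x^\parallel+x^\perp$ for the orthogonal decomposition. Suppose that, near $\mathcal A$, the field $G$ is Lipschitz, is tangent to $E$, and satisfies $(x^\perp)^TG(x)\le-\kappa'\|x^\perp\|^2$ with $\kappa'>0$. If $\mathcal A$ is attracting within $E$, then it is attracting.

*Proof.* (a) For small $\gamma>0$, the map $I-\gamma F$ is a strict contraction. By Kirszbraun (1934), a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends with the same constant. If $T$ is such an extension, take $(I-T)/\gamma$.

(b) The derivative of $D(x^\parallel)+K\|x^\perp\|^2$ along $G$ is at most $-\kappa D+C\sqrt D\,\|x^\perp\|-2K\kappa'\|x^\perp\|^2$. For large $K$, this function satisfies (4) with a smaller constant. □

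A rule that is not pointwise lets us vary a player's true gradient while holding its velocity fixed.

**Lemma 4** Let Assumption 2 hold, and suppose that $\Phi$ is not pointwise. Then there are $\rho>0$, $0<m\le1\le M$, and smooth functions $\bar q,\psi$ with the following properties:

(a) $\psi$ is bounded, $\bar q+\sigma\psi\in\mathcal Q(m,M)$ for $|\sigma|\le1$, and $\bar q(r)=r$, $\psi(r)=0$ for $|r|\le\rho$.

(b) Put $\phi(c,\sigma)\triangleq\Phi(\bar q+c+\sigma\psi)$. There are $C^1$ functions $\pi,\chi,\varsigma$, with $|\varsigma|\le1$, $\chi\ge0$, and $\chi(v_0)>0$ for some $v_0$, such that
$$\phi\big(\pi(v)+\chi(v)t,\ \varsigma(v,t)\big)=v\qquad\text{for all }v\in\mathbb R,\ |t|<1.\tag{5}$$

*Proof.* Choose $q^0,q^1\in\mathcal Q(m,M)$, with $m\le1\le M$, such that $q^0(0)=q^1(0)=c_0$ and $\Phi(q^0)\ne\Phi(q^1)$. Keep their values at zero, mollify their derivatives, and use a cutoff to make both derivatives equal to $1$ for $|r|\le\rho$ and for $|r|\ge1/\rho$. The new functions remain in $\mathcal Q(m,M)$ and approximate the old ones pointwise. By Assumption 2(b), we may assume that $q^0,q^1$ already have this form.

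Let $q^s=(1-s)q^0+sq^1$. By the mean value theorem, $\frac d{ds}\Phi(q^s)\ne0$ at some $s\in(0,1)$. Set $\bar q=q^s-c_0$ and $\psi=\min\{s,1-s\}(q^1-q^0)$. Then (a) holds and $\partial_\sigma\phi(c_0,0)\ne0$.

Since $\ell\le\partial_c\phi\le1/\ell$, the function $\phi(\cdot,0)$ has a $C^1$ inverse $\pi$. Put $v_0=\phi(c_0,0)$. By the implicit function theorem, the equation $\phi(\pi(v)+b,\sigma)=v$ has a $C^1$ solution $\sigma=\Sigma(v,b)\in(-1,1)$ for $|v-v_0|,|b|<b_0$, with $\Sigma(v,0)=0$. Choose a smooth $0\le\chi<b_0$ with compact support in $|v-v_0|<b_0$ and with $\chi(v_0)>0$. Define $\varsigma(v,t)=\Sigma(v,\chi(v)t)$, extended by zero. □

### 3.2 A reduced system

We first embed $W$ so that it is close to a rotation, and then use (5) to absorb the difference.

**Lemma 5** In the setting of Lemma 4, there are an integer $J$ and compactly supported $C^1$ maps $H:\mathbb R^J\to\mathbb R^J$ and $\sigma:\mathbb R^J\to[-1,1]^J$ such that
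$$\dot y_j=-\phi\big(H_j(y),\sigma_j(y)\big),\qquad j=1,\ldots,J,\tag{6}$$
has an attracting copy of $W$, and $H$ is strongly monotone on a neighborhood of this copy.

*Proof.* Since $W$ has no zeros, $\mathcal M$ is covered by finitely many flow boxes $U_1,\ldots,U_k$. These carry smooth functions $t_\alpha$ with $dt_\alpha(W)=1$. Choose smooth $\theta_\alpha$ with compact support in $U_\alpha$ and $\sum_\alpha\theta_\alpha^2=1$, a smooth embedding $\iota:\mathcal M\to\mathbb R^{d_0}$, and a number $B>|v_0|$. For $\lambda>0$, define the embedding
$$h=\lambda^{-1}\big((B\theta_\alpha e^{-\mathrm i\lambda t_\alpha})_{\alpha=1}^k,\ \iota\big):\mathcal M\to\mathbb C^k\times\mathbb R^{d_0}=\mathbb R^d.$$
Let $S$ be the skew-symmetric map $S(z,z')=(\mathrm i\lambda z,0)$. On $h(\mathcal M)$, the field $V=dh(W)$ satisfies
$$\|Su\|=B,\qquad\|V(u)+Su\|\le C/\lambda,\tag{7}$$
where $d$ and $C$ do not depend on $\lambda$. Extend $V$ to a tubular neighborhood by $V(u)=V(\bar u)-(u-\bar u)$, where $\bar u$ is the nearest point of $h(\mathcal M)$. Then $h(\mathcal M)$ is attracting, with $D=\|u-\bar u\|^2$.

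For unit vectors $a_1,\ldots,a_J\in\mathbb R^d$, put
$$P(v)=\frac1J\sum_j\pi(a_j^Tv)\,a_j,\qquad\Gamma(v)=\frac1J\sum_j\chi(a_j^Tv)\,a_ja_j^T.$$
Suppose first that these averages are replaced by uniform averages over the unit sphere. By rotational symmetry, on $\|v\|=B$ we then have $P(v)=\beta v$ and $\Gamma(v)\succeq4gI$ for constants $\beta$ and $g>0$. Here $g$ is positive because $\chi(a^Tv)>0$ on a nonempty open set of unit vectors $a$.

Approximating the uniform measure by an empirical one, we fix $a_1,\ldots,a_J$ so that $\|P(v)-\beta v\|<g$ and $\Gamma(v)\succ2gI$ on $\|v\|=B$. This choice does not involve $\lambda$. Write $v=-V(u)$. By (7), we can next fix a large $\lambda$, and then a small $\mu>0$, so that
$$\zeta(u)\triangleq\Gamma(v)^{-1}\big(\beta Su+\mu u-P(v)\big)$$
has norm less than $1$ on a compact neighborhood $U$ of $h(\mathcal M)$. Define
$$p_j(u)=\pi(a_j^Tv)+\chi(a_j^Tv)\,a_j^T\zeta(u),\qquad\tilde\sigma_j(u)=\varsigma\big(a_j^Tv,\ a_j^T\zeta(u)\big).$$
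Let $A$ be the matrix with rows $a_j^T$. It has full column rank, since $\Gamma\succ0$. By (5) and the definition of $\zeta$,
$$\phi(p_j(u),\tilde\sigma_j(u))=-a_j^TV(u),\qquad A^Tp(u)=J(\beta Su+\mu u).\tag{8}$$

Write $y=Au+y^\perp$ with $A^Ty^\perp=0$. For $u\in U$, set $H(y)=p(u)+Ky^\perp$ and $\sigma(y)=\tilde\sigma(u)$. If $\Delta$ denotes the difference between two such points, then (8) gives
$$\Delta H^T\Delta y=J\mu\|\Delta u\|^2+\Delta p^T\Delta y^\perp+K\|\Delta y^\perp\|^2.$$
Since $p$ is Lipschitz on $U$, the map $H$ is strongly monotone for large $K$.

When $y^\perp=0$, system (6) reads $\dot y=AV(u)$. In general, $\partial_c\phi\ge\ell$ yields
$$(y^\perp)^T\dot y=(y^\perp)^T\big(\dot y-AV(u)\big)\le-K\ell\|y^\perp\|^2.$$
By Lemma 3(b), $Ah(\mathcal M)$ is attracting. Finally, multiply $H$ and $\sigma$ by a cutoff that equals $1$ near this set. □

### 3.3 The dichotomy

**Proposition 2** Let Assumption 2 hold.

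(a) If $\Phi(q)=\varphi(q(0))$ is pointwise, then in every regular game all solutions of (3) converge exponentially to a single point. This point is the Nash equilibrium when $\varphi(0)=0$.

(b) If $\Phi$ is not pointwise, then for every $(\mathcal M,W)$ there is a regular game in which (3) has an attracting copy of $W$.

*Proof.* (a) We use a Lyapunov function of the kind employed by Hofbauer and Sandholm (2009). The slopes of $\varphi$ lie in $[\ell,1/\ell]$. Let $c^*$ be its zero and $\Psi(c)=\int_{c^*}^c\varphi$, so that $\frac\ell2(c-c^*)^2\le\Psi(c)\le\varphi(c)^2/(2\ell)$. If $F$ has modulus $\mu$, then for almost every $t$,
$$\frac d{dt}\sum_i\Psi(F_i(x))=-\dot x^T\frac d{dt}F(x)\le-\mu\|\dot x\|^2\le-2\ell\mu\sum_i\Psi(F_i(x)).$$
Thus $F(x(t))\to(c^*,\ldots,c^*)$ exponentially. The claim follows because $F^{-1}$ is Lipschitz.

(b) We realize (6) in a game by replacing each coordinate with a large group of players. Take $H,\sigma$ from Lemma 5. Let $\Lambda$ be the Lipschitz constant of $H$, and let $\mu$ now denote its modulus on a neighborhood $O$ of the copy. Replacing $H(y),\sigma(y)$ by $H(y/R),\sigma(y/R)$ dilates the copy, rescales time, and divides both $\mu$ and $\Lambda$ by $R$. We may therefore assume that
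$$\Lambda^2<4m\mu.\tag{9}$$

*Step 1: a partial definition of $F$.* Index the players by $(j,l)$, where $1\le j\le J$ and $1\le l\le\nu$. For $y\in\mathbb R^J$, let $\mathbf y\in\mathbb R^{J\nu}$ repeat each coordinate $\nu$ times. For $w\in\mathbb R^{J\nu}$, let $b$ be its entrywise projection onto $[-\rho,\rho]$.

Call $(y,w)$ *admissible* if $y\in O$, at most one entry of $w$ lies outside $[-\rho,\rho]$, and $\sum_lb_{jl}=0$ for every $j$. For such a pair, put $y^{jl}=y-\nu^{-1}b_{jl}e_j$ and
$$x=\mathbf y+w-\frac b\nu,\qquad F_{jl}=H_j(y^{jl})+T_{jl},\qquad T_{jl}=\bar q(w_{jl})+\sigma_j(y^{jl})\psi(w_{jl}).\tag{10}$$

*Step 2: strong monotonicity.* Let $\Delta$ denote differences between two admissible pairs. Set $Y=\|\Delta\mathbf y\|=\sqrt\nu\|\Delta y\|$ and $Z=\|\Delta w\|$. Then $\|\Delta x\|+\|\Delta F\|\le C(Y+Z)$, with $C$ independent of $\nu$. Below, $o(1)$ refers to $\nu\to\infty$ and is uniform over the pairs.

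The derivative of $H$ is bounded and uniformly continuous. Hence $(y,t)\mapsto H_j(y-te_j/\nu)-H_j(y)$ has Lipschitz constant $o(1)$ on $\mathbb R^J\times[-\rho,\rho]$. If $\mathbf H$ repeats each coordinate of $H(y)$, it follows that
$$\|\Delta F-\Delta\mathbf H-\Delta T\|\le o(1)(Y+Z).$$
Moreover,
$$\Delta\mathbf H^T(\Delta\mathbf y+\Delta w)\ge\mu Y^2-\Lambda YZ.$$

By Lemma 4(a), $\Delta T=\Delta w=\Delta b$ in all but at most two entries. In those entries, $\Delta T_{jl}=s_{jl}\Delta w_{jl}+o(1)(Y+Z)$ with $s_{jl}\in[m,M]$, because $\|\Delta y^{jl}\|\le Y/\sqrt\nu+Z/\nu$. Also $\Delta b$ is orthogonal to $\Delta\mathbf y$, and each entry of $\Delta\mathbf y$ has magnitude at most $Y/\sqrt\nu$. Therefore
$$\Delta T^T\Delta w\ge mZ^2-o(1)(Y^2+Z^2),\qquad|\Delta T^T\Delta\mathbf y|=|(\Delta T-\Delta b)^T\Delta\mathbf y|\le o(1)(Y^2+Z^2).$$
Since $\|\Delta b\|/\nu\le Z/\nu$, these estimates give
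$$\Delta F^T\Delta x\ge\mu Y^2-\Lambda YZ+mZ^2-o(1)(Y^2+Z^2).$$

By (9), for large $\nu$ the right side is at least a positive multiple of $Y^2+Z^2$. The Cauchy–Schwarz inequality then gives $Y+Z\le C\|\Delta x\|$. Thus $x$ determines its admissible pair, and $F$ is a strongly monotone Lipschitz function of $x$. Extend it to $\mathbb R^{J\nu}$ by Lemma 3(a).

*Step 3: the slices.* Let $\mathcal A$ be the image of the copy under $y\mapsto\mathbf y$. For $x$ near $\mathcal A$, let $y_j$ be the mean of group $j$, and let $b_{jl}$ be $x_{jl}$ minus the mean of the other members of its group. Then $x=\mathbf y+(1-1/\nu)b$, the pair $(y,b)$ is admissible, and $y^{jl}$ does not depend on $x_{jl}$. We claim that
$$F_{jl}(x+re_{jl})=H_j(y^{jl})+\bar q(b_{jl}+r)+\sigma_j(y^{jl})\psi(b_{jl}+r)\qquad\text{for all }r\in\mathbb R.\tag{11}$$

We may assume $\|b\|_\infty\le\rho/2$. Choose $r'$ so that $b_{jl}+r'$ is the projection of $b_{jl}+r$ onto $[-\rho,\rho]$, and let $(y',b')$ be the pair associated with $x+r'e_{jl}$. Since $|r'|\le3\rho/2$, the means and the other entries of $b$ change by $O(1/\nu)$. For large $\nu$, the pair $(y',b'+(r-r')e_{jl})$ is therefore admissible. It represents $x+re_{jl}$, and (10) gives (11).

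*Step 4: attraction.* By (11), near $\mathcal A$ the flow (3) is tangent to the subspace $b=0$ and agrees there with (6). Compare the slice (11) with the corresponding slice at $\mathbf y$. For every $r$, their difference has the sign of $b_{jl}$ and magnitude at least $(m-C/\nu)|b_{jl}|$. By Assumption 2(a) and the vanishing group sums of $b$,
$$b^T\hat F(x)=b^T\big(\hat F(x)-\hat F(\mathbf y)\big)\ge\ell(m-C/\nu)\|b\|^2.$$
The component of $x$ orthogonal to the subspace is $(1-1/\nu)b$. For large $\nu$, Lemma 3(b) completes the proof. □

**Remark on scope:** Part (b) includes limit cycles and chaotic flows, such as the geodesic flow of a compact hyperbolic surface. The restriction on rest points cannot simply be dropped, since under Moreau smoothing (3) has exactly one. The game depends on the rule and on $W$, and we do not estimate the number of players.

These attractors also capture SA.

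**Corollary 1** In a game from Proposition 2(b), let $\mathcal A$ be the attracting copy. Consider $x_{k+1}=x_k-\gamma_k(\hat F(x_k)+w_k)$, where $\gamma_k>0$, $\sum_k\gamma_k=\infty$, and the $w_k$ are uniformly bounded martingale differences. Given $p<1$, if $x_0$ is close enough to $\mathcal A$ and $\sum_k\gamma_k^2$ is small enough, then with probability at least $p$ the iterates approach $\mathcal A$ and do not converge.

*Proof.* Let $\mathscr F_k$ denote the history. Choose a compact neighborhood $U$ on which (4) holds, and $D_0>0$ so small that $U_0=\{x\in U:D(x)\le D_0\}$ lies in the interior of $U$. For small steps, a step from $U_0$ stays in $U$, and Taylor's theorem gives
$$\mathsf E[D(x_{k+1})\mid\mathscr F_k]\le(1-\kappa\gamma_k)D(x_k)+C\gamma_k^2.$$
Thus $D(x_k)+C\sum_{i\ge k}\gamma_i^2$, stopped on leaving $U_0$, is a nonnegative supermartingale. The probability of leaving is at most $(D(x_0)+C\sum_k\gamma_k^2)/D_0$. On the complementary event, almost surely $D(x_k)$ converges and $\sum_k\gamma_kD(x_k)<\infty$, so $D(x_k)\to0$. Since $\sum_k\gamma_kw_k$ converges almost surely, a limit of $x_k$ would be a zero of $\hat F$ in $\mathcal A$, and there is none. □

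## 4 Iterative smoothing

We now fix the game and let the radius vanish. Consider the iterative smoothing scheme of Yousefian, Nedić, and Shanbhag (2011), with their regularization term added:
$$x_{k+1}=\Pi_X\big(x_k-\gamma_k(g_k+\eta_kx_k+w_k)\big),\qquad g_{k,i}\in\partial_{x_i}f_i(x_{k,i}+\varepsilon_kz_{k,i};x_{k,-i}).\tag{12}$$
Here $X$ is a product of closed convex sets, and each $f_i$ is continuous on the whole space and convex in $x_i$. The vector $z_k$ is uniform on the unit ball and independent of $\mathscr F_k$.

**Assumption 3** The sequences $\gamma_k>0$, $\varepsilon_k>0$, and $\eta_k\ge0$ are deterministic, with $\sum_k\gamma_k=\infty$, $\sum_k\gamma_k^2<\infty$, and $\varepsilon_k\downarrow0$. The errors satisfy $\mathsf E[w_k\mid\mathscr F_k]=0$ and $\mathsf E[\|w_k\|^2\mid\mathscr F_k]\le C$.

### 4.1 Convergence in strongly monotone games

Convergence requires no condition on the speed of $\varepsilon_k$. The argument is a standard one for differential inclusions (cf. Benaïm, Hofbauer, and Sorin 2005), and we include it for contrast with Section 4.2.

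**Proposition 3** Let Assumption 3 hold with $\eta_k=0$. Suppose that $\prod_i\partial_{x_i}f_i$ is strongly monotone on $X$ and that $x^*$ is an equilibrium. Then, almost surely, $x_k\to x^*$ whenever $\{x_k\}$ is bounded.

*Proof.* Let $\mu$ be the modulus and $r_k=\|x_k-x^*\|^2$. The partial subdifferentials are locally bounded and have closed graphs. Passing to convergent subsequences of $(x_k,g_k)$ therefore shows that $g_k^T(x_k-x^*)\ge\mu r_k-o(1)$. Hence
$$r_{k+1}\le(1-2\mu\gamma_k)r_k+o(\gamma_k)+\beta_k,\qquad\beta_k=\gamma_k^2\|g_k+w_k\|^2-2\gamma_kw_k^T(x_k-x^*).$$
On the event of boundedness, $\sum_k\beta_k$ converges almost surely. Then $r_k'=r_k+\sum_{i\ge k}\beta_i$ satisfies $r'_{k+1}\le(1-2\mu\gamma_k)r'_k+o(\gamma_k)$, so $r_k\to0$. □

### 4.2 Two-player games that defeat a given schedule

The steplength restriction of Yousefian, Nedić, and Shanbhag (2011) is $\gamma_k\le\eta/(\eta+L(\varepsilon_k))^2$, with $L(\varepsilon)$ proportional to $1/\varepsilon$. It implies $\gamma_k=O(\varepsilon_k^2)$. We require only $\gamma_k=o(\varepsilon_k)$.

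Let $\mathcal C$ be the set of convex $C^1$ functions $f:\mathbb R\to\mathbb R$ with $|f'|\le1$ and unique minimizer $0$.

**Proposition 4** Let Assumption 3 hold with $X=\mathbb R^2$, uniformly bounded errors (possibly zero), and $\gamma_k/\varepsilon_k\to0$.

(a) Let $\eta_k=0$. For every positive sequence $\delta_k\to0$, there is $f\in\mathcal C$ with the following property. In the strongly monotone game $f_i(x)=f(x_1+2x_2)+x_i^2/2$, whose equilibrium is $0$, the iterates satisfy $\limsup_k\|x_k\|/\delta_k=\infty$ almost surely, from every initial point.

(b) For every sequence $\eta_k\to0$, there is $f\in\mathcal C$ with the following property. In the monotone game $f_i(x)=f(x_1+2x_2)$, whose least-norm equilibrium is $0$, the iterates are almost surely unbounded, from every initial point.

*Proof.* We prove the following claim. Given a positive sequence $\delta_k\to0$, there is $f\in\mathcal C$ such that, in the game $f_i=f(x_1+2x_2)$ and for any $\{\eta_k\}$, almost surely
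$$\eta_k\|x_k\|=O(\delta_k)\quad\Longrightarrow\quad x_{k,2}\to-\infty.\tag{13}$$
Part (b) follows with $\delta_k=\eta_k+1/(k+1)$. Part (a) follows by writing its iteration as (12) with $\eta_k=1$ and errors $w_k+\varepsilon_kz_k$.

*Step 1: the function $f$.* Let $\beta_k=(\delta_k+\gamma_k/\varepsilon_k)^{1/2}+(\sum_{i\le k}\gamma_i)^{-1}$, which tends to zero. Choose positive numbers $r_i$ with $r_{i+1}\le r_i/2$ such that $\beta_k\le1/(i+1)$ whenever $\varepsilon_k\le r_i$. Define $\omega$ by $\omega(0)=0$, $\omega(r_i)=1/i$ for $i\geq1$, linear interpolation, and $\omega=1$ beyond $r_1$.

Then $\omega$ is continuous and nondecreasing, and $\omega(2\varepsilon)/\omega(\varepsilon)\to1$ as $\varepsilon\to0$. Also $\omega(\varepsilon_k)\ge\beta_k$ for large $k$, so
$$\delta_k+\gamma_k/\varepsilon_k=o(\omega(\varepsilon_k)),\qquad\sum_k\gamma_k\omega(\varepsilon_k)=\infty.\tag{14}$$
Define $f\in\mathcal C$ by $f'(s)=\omega(|s|)(\mathbf 1_{s>0}-\frac13)$.

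*Step 2: a drift inequality.* For $j=1,2$, put $\lambda_j^\varepsilon(t)=\mathsf E[f'(\varepsilon(t+jz_j))]/\omega(\varepsilon)$. Let $P$ be the distribution function of a coordinate of $z$. By dominated convergence,
$$\lambda_j^\varepsilon(t)\to\lambda_j(t)\triangleq P(t/j)-\tfrac13\qquad\text{as }\varepsilon\to0.$$
The convergence is uniform on $[-2,2]$, because the functions are monotone and the limits are continuous.

The function $\lambda_1+4\lambda_2$ is strictly increasing on $[-2,2]$ and vanishes at some $t_0\in(-2,0)$. Since $P(t_0/2)>P(t_0)$, we have $\lambda_2(t_0)>\lambda_1(t_0)=-4\lambda_2(t_0)$, and so $\lambda_2(t_0)>0$. Let $h(t)=K\log\cosh(t-t_0)$. For large $K$, we have $h'(-2)\le-1$, and $\lambda_2+h'(\lambda_1+4\lambda_2)$ is positive on $[-2,2]$.

It follows that there is $c>0$ such that, for all small $\varepsilon$,
$$\lambda_2^\varepsilon(t)+h'(t)\big(\lambda_1^\varepsilon(t)+4\lambda_2^\varepsilon(t)\big)\ge c\qquad\text{for all }t\in\mathbb R.\tag{15}$$
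On $[-2,2]$, this follows from uniform convergence. For $t\ge2$, we have $h'(t)>0$ and $\lambda_j^\varepsilon(t)\ge\lambda_j^\varepsilon(2)\to\frac23$. For $t\le-2$, we have $h'(t)\le-1$ and $\lambda_j^\varepsilon(t)\le\lambda_j^\varepsilon(-2)\to-\frac13$, so the left side is at least $3|\lambda_2^\varepsilon(-2)|$.

*Step 3: escape.* Put $s_k=x_{k,1}+2x_{k,2}$ and $U_k=\frac12x_{k,2}+\varepsilon_kh(s_k/\varepsilon_k)$. Apart from the regularization term, the conditional mean increments of $\frac12x_{k,2}$ and $s_k$ are
$$-\gamma_k\omega(\varepsilon_k)\lambda_2^{\varepsilon_k}\qquad\text{and}\qquad-\gamma_k\omega(\varepsilon_k)(\lambda_1^{\varepsilon_k}+4\lambda_2^{\varepsilon_k}),$$
both evaluated at $s_k/\varepsilon_k$. The functions $h'$, $h''$, and $h(t)-th'(t)$ are bounded, and the last of these is the $\varepsilon$-derivative of $\varepsilon h(s/\varepsilon)$ at $t=s/\varepsilon$. By Taylor's theorem and (15), for large $k$,
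$$U_{k+1}\le U_k-c\gamma_k\omega(\varepsilon_k)+\gamma_k\zeta_k+C\Big(\gamma_k\eta_k\|x_k\|+\frac{\gamma_k^2}{\varepsilon_k}(1+\eta_k\|x_k\|)^2+\varepsilon_k-\varepsilon_{k+1}\Big),$$
where the $\zeta_k$ are bounded martingale differences.

The series $\sum_k\gamma_k\zeta_k$ converges almost surely. If $\eta_k\|x_k\|=O(\delta_k)$, then (14) shows that the first two terms in parentheses are $o(\gamma_k\omega(\varepsilon_k))$, and hence that $U_k\to-\infty$. Since $h\ge0$, this proves (13). □
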